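# Stability of the Wasserstein Transform from a Single Cutoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Mémoli, Smith and Wan proved that, on a compact metric space, conditioning on a ball of radius $\varepsilon$ is stable in the $\ell^1$-Wasserstein distance, provided that both probability measures are fully supported and satisfy a doubling condition. We give a proof consisting of one Lipschitz cutoff and one chain of inequalities. Its only tool is the Kantorovich–Rubinstein formula. Under the same hypotheses, it improves their factor $1+2\varepsilon$ to $\max\{1,2\varepsilon\}$. When the doubling exponent is at least $1$, a short variant lets one of the two probability measures be arbitrary, as long as it gives the ball positive mass.

## 1. Introduction

Optimal transport makes it possible to compare two data points through the distribution of the data around them. The Wasserstein transform (Mémoli et al., 2019) does this by conditioning the data on a ball around each point and taking Wasserstein distances between the resulting *local truncations*. The main theorem of that paper, its Theorem 4.3, says that on a compact metric space the local truncations of two nearby, fully supported, doubling measures are uniformly close. Stability of the transform and of a mean shift step follow from it.

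The original proof has three stages. It passes from the Wasserstein distance to the Prokhorov distance, proves a stability estimate for that distance by comparing fattened sets, and converts back inside the ball. Both conversions use Theorem 2 of (Gibbs & Su, 2002), whose proof rests on Strassen's coupling theorem. An expanded version of the paper (Jin et al., arXiv:1810.07793) keeps this comparison of distances among its preliminaries. Our benchmark is the 2019 proof, as we know of no simpler one in the literature.

We replace all three stages by a direct estimate on a test function. First we shift the function so that it is nonnegative on the ball. The mismatch between the two normalizing constants then has a favorable sign and needs no estimate. Next we cut the function off in a thin shell around the ball, so that it can be tested against the original measures. The argument uses no auxiliary distance and constructs no coupling.

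The ingredients have precedents. Ordering the two measures by the mass of the ball, and using the doubling condition to control the ball and the shell, come from (Mémoli et al., 2019). The cutoff profile is the one used to prove the portmanteau theorem (Billingsley, 1999). Duality is a standard tool for reweighting by a *Lipschitz* function, for instance in Bayesian stability (Sprungk, 2020).

The closest recent work is Theorem 3.4 of (McCabe & Perea, 2026), which treats the triangular kernel. Those authors also normalize by the larger mass. They then thin a coupling and complete it with a product of residual measures. Their Wasserstein bound uses the Lipschitz continuity of the kernel, so it does not cover local truncations, where the difficulty is the jump at the boundary of the ball.

## 2. Optimal Transport Background

Throughout, $(X,d_X)$ is a compact metric space. We write $\mathcal P(X)$ for its Borel probability measures and $\mathcal P_f(X)$ for those with full support. The $\ell^1$-Wasserstein distance $d_{W,1}(\mu,\nu)$ is the infimum of $\int d_X\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$. It is a metric on $\mathcal P(X)$. The Kantorovich–Rubinstein formula (Villani, 2008, Remark 6.5) states that

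$$
d_{W,1}(\mu,\nu)=\sup\Big\{\int f\,d\mu-\int f\,d\nu \;:\; f:X\to\mathbb R \text{ is 1-Lipschitz}\Big\}. \tag{1}
$$

In particular, $\int g\,d\mu\le\int g\,d\nu+L\,d_{W,1}(\mu,\nu)$ whenever $g$ is $L$-Lipschitz.

## 3. Local Truncations and the Wasserstein Transform

Let $B_r(x)$ denote the closed ball of radius $r$ about $x$, and fix $\varepsilon>0$. If $\alpha\in\mathcal P(X)$ and $\alpha(B_\varepsilon(x))>0$, the local truncation of $\alpha$ at $x$ is

$$
m^{(\varepsilon)}_\alpha(x):=\frac{\alpha|_{B_\varepsilon(x)}}{\alpha(B_\varepsilon(x))}.
$$

For $\alpha\in\mathcal P_f(X)$ it is defined at every point, and the Wasserstein transform of $\alpha$ is the pseudometric

$$
d^{(\varepsilon)}_\alpha(x,x'):=d_{W,1}\big(m^{(\varepsilon)}_\alpha(x),m^{(\varepsilon)}_\alpha(x')\big).
$$

When $X\subset\mathbb R^n$, one step of mean shift with the truncation kernel sends $x$ to the mean of $m^{(\varepsilon)}_\alpha(x)$.

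## 4. Stability Under Perturbations of the Measure

We state the theorem and its two consequences first. The proof is in Section 4.1.

**Definition 1** (Mémoli et al., 2019). Let $\Lambda>0$. A measure $\alpha\in\mathcal P(X)$ is *$\Lambda$-doubling* if

$$
\frac{\alpha(B_{r_1}(x))}{\alpha(B_{r_2}(x))}\le\Big(\frac{r_1}{r_2}\Big)^{\Lambda}
\qquad\text{for all }x\in\operatorname{supp}(\alpha)\text{ and }r_1\ge r_2>0 .
$$

**Setup and notation.** Fix $\Lambda>0$ and $D>\operatorname{diam}(X)$. Write $t_+:=\max\{t,0\}$, and for $\eta\ge0$ put

$$
\psi:=\min\Big\{1,\Big(\frac{\varepsilon}{D}\Big)^{\Lambda}\Big\},
\qquad
\Phi(\eta):=\frac{\eta}{\psi}+\Big(1+\frac{\eta}{\varepsilon}\Big)^{\Lambda}-1 .
$$

These are the quantities $\psi_{\Lambda,D}(\varepsilon)$ and $\Phi_{\Lambda,D,\varepsilon}(\eta)$ of the original paper.

**Theorem 4.1 (Stability of local truncations).** *If $\alpha,\beta\in\mathcal P_f(X)$ are $\Lambda$-doubling, then*

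$$
\sup_{x\in X}d_{W,1}\big(m^{(\varepsilon)}_\alpha(x),m^{(\varepsilon)}_\beta(x)\big)
\le\max\{1,2\varepsilon\}\,\Phi\Big(\sqrt{d_{W,1}(\alpha,\beta)}\Big).
$$

Since $\max\{1,2\varepsilon\}<1+2\varepsilon$, this contains Theorem 4.3 of (Mémoli et al., 2019). Their Theorems 4.5 and 4.6 follow as in their paper, now with the smaller factor.

**Corollary 4.2 (Stability of the transform and of mean shift).** *Under the hypotheses of Theorem 4.1, let $R$ be the right-hand side of its bound. Then for all $x,x'\in X$,*

$$
\big|d^{(\varepsilon)}_\alpha(x,x')-d^{(\varepsilon)}_\beta(x,x')\big|\le 2R .
$$

*If moreover $X\subset\mathbb R^n$ carries the Euclidean distance, then for all $x\in X$,*

$$
\big\|\operatorname{mean}(m^{(\varepsilon)}_\alpha(x))-\operatorname{mean}(m^{(\varepsilon)}_\beta(x))\big\|\le R .
$$

*Proof.* For the first bound, use the triangle inequality for $d_{W,1}$ and Theorem 4.1 at $x$ and $x'$. For the second, combine Theorem 4.1 with (1) applied to $f(y)=\langle u,y\rangle$, and maximize over unit vectors $u$. ∎

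### 4.1. The Proof of Theorem 4.1

Fix $x\in X$ and set

$$
\eta:=\sqrt{d_{W,1}(\alpha,\beta)},\qquad B:=B_\varepsilon(x),\qquad B':=B_{\varepsilon+\eta}(x).
$$

If $\eta=0$, then $\alpha=\beta$. If $\eta>2\varepsilon$, the two truncations are at distance at most $\operatorname{diam}(B)\le2\varepsilon<\eta\le\Phi(\eta)$. So assume $0<\eta\le2\varepsilon$ and, by symmetry, $\alpha(B)\ge\beta(B)$.

Let $f:X\to\mathbb R$ be 1-Lipschitz. Adding a constant does not affect (1), so we may take $f(x)=\varepsilon$. Then $0\le f\le2\varepsilon$ on $B$. Define

$$
g(y):=\min\Big\{|f(y)|,\;2\varepsilon\Big(1-\frac{d_X(y,B)}{\eta}\Big)_+\Big\}.
$$

Both entries of the minimum are $(2\varepsilon/\eta)$-Lipschitz, hence so is $g$. Moreover $0\le g\le2\varepsilon$ everywhere, $g=f$ on $B$, and $g=0$ outside $B'$. Using (1) in the middle step, we get

$$
\int_B f\,d\alpha\;\le\;\int g\,d\alpha\;\le\;\int g\,d\beta+\frac{2\varepsilon}{\eta}\,\eta^2\;\le\;\int_B f\,d\beta+2\varepsilon\big(\beta(B'\setminus B)+\eta\big). \tag{2}
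$$

The left end is nonnegative and $\alpha(B)\ge\beta(B)$, so we may divide the left end by $\alpha(B)$ and the right end by $\beta(B)$:

$$
\int f\,dm^{(\varepsilon)}_\alpha(x)-\int f\,dm^{(\varepsilon)}_\beta(x)\;\le\;2\varepsilon\Big(\frac{\eta}{\beta(B)}+\frac{\beta(B')}{\beta(B)}-1\Big). \tag{3}
$$

Apply the doubling condition for $\beta$ with $r_2=\varepsilon$. The choice $r_1=\max\{D,\varepsilon\}$, for which $B_{r_1}(x)=X$, gives $1/\beta(B)\le1/\psi$. The choice $r_1=\varepsilon+\eta$ gives $\beta(B')/\beta(B)\le(1+\eta/\varepsilon)^\Lambda$. Hence the right side of (3) is at most $2\varepsilon\,\Phi(\eta)$. Taking the supremum over $f$ in (1) finishes the proof. ∎

### 4.2. A Variant with Only One Doubling Measure

This section is not needed for Theorem 4.1. It addresses the fact that an empirical measure with two distinct atoms $x,y$ is never $\Lambda$-doubling, as one sees by letting $r_2\uparrow r_1=d_X(x,y)$ in Definition 1. Placing the cutoff inside the ball lets us compare such a measure with a doubling one. For the masses of balls, a bound that assumes regularity of only one measure appears in Theorem 1 of (Gibbs & Su, 2002).

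**Proposition 4.3 (One doubling measure suffices).** *Let $\Lambda\ge1$, let $\beta\in\mathcal P_f(X)$ be $\Lambda$-doubling, and let $\alpha\in\mathcal P(X)$ be arbitrary. At every $x$ with $\alpha(B_\varepsilon(x))>0$,*

$$
d_{W,1}\big(m^{(\varepsilon)}_\alpha(x),m^{(\varepsilon)}_\beta(x)\big)\le2\varepsilon\,\Phi\Big(\sqrt{d_{W,1}(\alpha,\beta)}\Big).
$$

*Proof.* Take $\eta$, $B$ and $f$ as in Section 4.1. The claim is trivial if $\eta=0$. It is also trivial if $\eta\ge\varepsilon$, since then $\Phi(\eta)\ge1$. So let $0<\eta<\varepsilon$. If $\alpha(B)\ge\beta(B)$, the argument of Section 4.1 applies unchanged, because it uses full support and doubling only for $\beta$.

If $\alpha(B)<\beta(B)$, put $B'':=B_{\varepsilon-\eta}(x)$ and

$$
h(y):=\min\Big\{|f(y)|,\;\frac{2\varepsilon}{\eta}\big(\varepsilon-d_X(x,y)\big)_+\Big\}.
$$

This function is $(2\varepsilon/\eta)$-Lipschitz, satisfies $0\le h\le f\mathbf 1_B$, and equals $f$ on $B''$. Therefore

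$$
\int_B f\,d\beta-2\varepsilon\,\beta(B\setminus B'')\le\int h\,d\beta\le\int h\,d\alpha+2\varepsilon\eta\le\int_B f\,d\alpha+2\varepsilon\eta .
$$

Divide by $\beta(B)$, and use $\int_B f\,d\alpha\ge0$ and $\alpha(B)<\beta(B)$:

$$
\int f\,dm^{(\varepsilon)}_\beta(x)-\int f\,dm^{(\varepsilon)}_\alpha(x)\le2\varepsilon\Big(\frac{\eta}{\beta(B)}+1-\frac{\beta(B'')}{\beta(B)}\Big).
$$

As before, $\beta(B)\ge\psi$. The doubling condition and two uses of Bernoulli's inequality give

$$
1-\frac{\beta(B'')}{\beta(B)}\le1-\Big(1-\frac\eta\varepsilon\Big)^\Lambda\le\frac{\Lambda\eta}{\varepsilon}\le\Big(1+\frac\eta\varepsilon\Big)^\Lambda-1 .
$$

The claim now follows from (1). ∎

## 5. Conclusions

For fully supported doubling measures on a compact metric space, stability of local truncations reduces to the single chain of inequalities (2). The Prokhorov distance, its stability estimate and the two conversions are not needed, and removing them improves the constant. For $\Lambda\ge1$, the same method compares an empirical measure with a fully supported doubling measure on every ball that contains a sample point.

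## References

Billingsley, P. *Convergence of Probability Measures*. Second edition, Wiley, 1999.

Gibbs, A. L. and Su, F. E. On choosing and bounding probability metrics. *International Statistical Review*, 70(3):419–435, 2002.

Jin, K., Mémoli, F., Smith, Z., and Wan, Z. The Wasserstein transform. arXiv:1810.07793, expanded version of (Mémoli et al., 2019).

McCabe, K. and Perea, J. A. Wasserstein stability of the nerve map. arXiv:2611.15938, 2026.

Mémoli, F., Smith, Z., and Wan, Z. The Wasserstein transform. In *Proceedings of the 36th International Conference on Machine Learning*, 2019.

Sprungk, B. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems*, 36(5):055015, 2020.

Villani, C. *Optimal Transport: Old and New*. Springer, 2008.
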